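# What known mixing proportions are worth in weakly separated Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In principal stratification, randomization often reveals the proportions of a mixture whose component means must still be estimated. For two Gaussian components, Feller et al. (2019) found that the convergence rate depends on whether the known proportions are equal. We study $k$ components on the line, with bounded means, a common variance and a fixed, known weight vector $w$.

When the variance is known, we find the minimax Wasserstein rate for every $w$. It is $n^{-1/(2r(w))}$, where $r(w)$ is a combinatorial crossing number, and the MLE attains it. The crossing number takes every value from $k$ to $2k-1$. It equals $2k-1$, so that knowing the weights does not improve the rate, whenever the smallest weight is unique. Deciding whether it equals $2k-1$ is NP-complete.

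When the variance is unknown and lies in a compact interval, we construct weights for which the minimax rate is $n^{-1/(4k)}$, the same as for unknown weights. For $k=2$ this rate is confined to equal weights. For every $k\ge3$ it holds on an open set of weights, and it holds on a fraction of the simplex that tends to one as $k\to\infty$.

## 1 Introduction

Mixture models in causal inference have an advantage over those used for clustering: their weights can often be read off the experiment. If participation in a program is recorded in the treatment arm, then the control arm is a mixture of participation strata with essentially known proportions. We ask how much this information is worth when the components are not separated.

We work with the model

$$Y_1,\dots,Y_n\overset{\text{iid}}{\sim}\sum_{i=1}^k w_i\,N(\theta_i,\sigma^2),\qquad \theta\in[-1,1]^k, \tag{1.1}$$

where $k\ge2$ and the positive weights $w_i$ are fixed and known. The target is the mixing measure $G_\theta=\sum_i w_i\delta_{\theta_i}$, and the loss is the Wasserstein distance $W_1$.

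Feller et al. (2019) analyzed $k=2$. Up to logarithms, they obtained the rate $n^{-1/6}$ for unequal weights, whether or not $\sigma$ is known. For equal weights they obtained $n^{-1/4}$ when $\sigma$ is known and $n^{-1/8}$ when it is not. With unknown weights, the minimax rates are $n^{-1/(4k-2)}$ for known $\sigma$ (Heinrich and Kahn, 2018) and $n^{-1/(4k)}$ for unknown $\sigma$ (Wu and Yang, 2020).

The two-component results therefore suggest a pattern. With known variance, known weights should help only in exceptional cases. With unknown variance, they should help in all but exceptional cases. We show that the first half of this pattern persists for all $k$ and that the second half is reversed for large $k$.

### 1.1 Main contributions

For known $\sigma$, we determine the minimax exponent for every weight vector (Theorem 2.1). It is governed by the number of times two distribution functions with weights $w$ can cross. The lower bound rests on showing that every feasible crossing pattern is realized by a pair of measures sharing as many moments as the pattern allows.

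We then study this exponent (Theorem 3.1). It equals the exponent for unknown weights unless the smallest weight is repeated. When the smallest weight is repeated, the exponent depends on the arithmetic of $w$ and is NP-hard to compute.

For unknown $\sigma$, we construct two mixtures with the same weights and different variances that share $2k-1$ moments (Theorem 2.2). The construction works on an open set of weights for each $k\ge3$, and for all but a vanishing fraction of weights as $k\to\infty$. For these weights, no estimator can use its knowledge of $w$ to improve on $n^{-1/(4k)}$. We do not determine the rate for the remaining weights.

**Paper plan.** Section 2 states the rates, and Section 3 computes the crossing number. Section 4 returns to principal stratification, and Section 5 discusses what remains open. Proofs are in the supplementary materials.

**Notation.** We write $[k]=\{1,\dots,k\}$ and $w(A)=\sum_{i\in A}w_i$. The open simplex of weight vectors is $\mathcal W_k$. A measure $G$ has distribution function $F_G$ and moments $m_j(G)$, and $W_1(G,G')=\int|F_G-F_{G'}|$. The Hellinger distance is $h$. The polynomials of degree at most $j$ form the space $\mathcal P_j$, and $\partial$ denotes differentiation. For a polynomial $f$ and $t\ge0$, we have $e^{t\partial^2/2}f(x)=\mathbb E f(x+\sqrt t Z)$ with $Z\sim N(0,1)$. Constants in $\lesssim$ and $\asymp$ do not depend on $n$.

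### 1.2 Related literature and previous work

First, rates with known weights have been found in special cases. Manole and Ho (2020) extend the two-component analysis to unequal variances. Hundrieser et al. (2025) obtain the rate $n^{-1/(2k)}$ for $k$ equal weights and known variance, which is the case $r(w)=k$ below. We know of no earlier sharp rate in model (1.1) for unequal known weights with $k\ge3$.

Second, Lindberg, Améndola and Rodriguez (2021) show that, with known weights, $k$ moments generically leave finitely many candidates for the parameters, and $k+1$ moments do so when $\sigma$ is unknown. Our results show that the worst case typically needs about twice as many. Bui (2026) gives dimension-dependent rates for an unknown common covariance with unknown weights.

Finally, several of our tools are borrowed.

- The passage between moment matching and minimax bounds follows Wu and Yang (2020). The comparison of Hellinger distance with moments is as in Doss et al. (2023).
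- Counting sign changes is classical (Karlin and Studden, 1966). Zhang and Zhang (2026) recently used it for overfitted location-scale mixtures.
- Lemma A.3 is a real, ordered version of the problem of prescribing the residues of a differential on the sphere (Gendron and Tahar, 2021; Chen and Prado, 2023). We prove it directly.
- Lemma A.5 uses the second-moment method for random number partitioning, as in Karmarkar et al. (1986).

## 2 Minimax rates: phase transitions in the weights

### 2.1 Known variance setting

The **crossing number** $r(w)$ is the largest $r$ for which there are chains $A_1\subseteq\dots\subseteq A_r$ and $A'_1\subseteq\dots\subseteq A'_r$ of subsets of $[k]$ with

$$(-1)^{j-1}\{w(A_j)-w(A'_j)\}>0,\qquad j=1,\dots,r. \tag{2.1}$$

Equivalently, $r(w)-1$ is the largest possible number of sign changes of $F_{G_\theta}-F_{G_{\theta'}}$.

**Theorem 2.1.** *In model (1.1), let $\sigma>0$ be known. For every $w\in\mathcal W_k$, with $r=r(w)$,*

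$$C_1n^{-1/(2r)}\le\inf_{\widehat G}\sup_\theta\mathbb E_\theta W_1(\widehat G,G_\theta)\le\sup_\theta\mathbb E_\theta W_1(G_{\widehat\theta^{\rm mle}},G_\theta)\le C_2n^{-1/(2r)},$$

*where $C_1,C_2>0$ depend only on $w$ and $\sigma$. If the $2^k$ subset sums of $w$ are distinct, the same bounds hold for the loss $\max_i|\widehat\theta_i-\theta_i|$.*

The proof is in Appendix A.1. For $k=2$, the crossing number is $3$ for unequal weights and $2$ for equal weights. This recovers the rates $n^{-1/6}$ and $n^{-1/4}$ of Feller et al. (2019), without the logarithm.

### 2.2 Unknown equal variances setting

Now let $\sigma$ range over $[\sigma_-,\sigma_+]$, where $0<\sigma_-<\sigma_+<\infty$. Define the **slow set** $\mathcal S_k$ to consist of those $w\in\mathcal W_k$ for which there are $\theta,\theta'\in\mathbb R^k$ and $t>0$ with

$$m_j\big(G_\theta*N(0,t)\big)=m_j(G_{\theta'}),\qquad j=1,\dots,2k-1. \tag{2.2}$$

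Thus the $k$-point Gauss quadrature of a mixture with weights $w$ must again have weights $w$, in some order.

**Theorem 2.2.** *In model (1.1), let $\sigma\in[\sigma_-,\sigma_+]$ be unknown.*

*(a) For every $w\in\mathcal S_k$,*

$$\inf_{\widehat G}\sup_{\theta,\sigma}\mathbb E\,W_1(\widehat G,G_\theta)\asymp n^{-1/(4k)},\qquad \inf_{\widehat\sigma}\sup_{\theta,\sigma}\mathbb E\,|\widehat\sigma^2-\sigma^2|\asymp n^{-1/(2k)}.$$

*(b) The set $\mathcal S_2$ is the single point $(1/2,1/2)$. For every $k\ge3$, the set $\mathcal S_k$ has nonempty interior in $\mathcal W_k$.*

*(c) As $k\to\infty$, $\operatorname{vol}(\mathcal S_k)/\operatorname{vol}(\mathcal W_k)\to1$.*

The proof is in Appendix A.2. The rates in (a) are those of Wu and Yang (2020) for unknown weights, so the new content lies in (b) and (c). In (a), $k$ and $w$ are fixed as $n$ grows, and the constants depend on them.

Part (c) is not a dimension count. Modulo translation and scaling, (2.2) has as many equations as unknowns, and for $k=2$ it generically has no solution. Our construction orders $k-3$ of the weights so that the alternating sum of their square roots nearly vanishes. For such an ordering, a small change of variance can be almost cancelled by moving the corresponding means. A tight group of three further components cancels the rest.

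## 3 Computing the crossing number

**Theorem 3.1.** *Let $w\in\mathcal W_k$, and let $s$ be the number of components that have the smallest weight.*

*(a) We have $2k-s\le r(w)\le2k-1$.*

*(b) If every weight is an integer multiple of the smallest, then $r(w)=2k-s$.*

*(c) Given $k$ and rational weights written in binary, deciding whether $r(w)=2k-1$ is NP-complete.*

The proof is in Appendix A.3. By (a) and (b), every integer from $k$ to $2k-1$ is a crossing number, and $r(w)=k$ only for equal weights. By (a), a unique smallest weight forces the rate $n^{-1/(4k-2)}$. By (c), it is NP-hard to decide in general whether known weights improve on that rate.

## 4 Application to principal stratification

Consider an experiment with one-sided noncompliance and $k$ levels of participation, such as none, partial and full. Suppose that control outcomes are Normal within strata with a common variance, and that no exclusion restriction is imposed. The control arm then follows (1.1). With three strata and known variance, our results give the following rates.

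| Stratum proportions | $r(w)$ | Minimax rate |
|---|---|---|
| $(1/3,1/3,1/3)$ | 3 | $n^{-1/6}$ |
| $(1/4,1/4,1/2)$ | 4 | $n^{-1/8}$ |
| $(0.3,0.3,0.4)$ | 5 | $n^{-1/10}$ |
| any with a unique smallest stratum | 5 | $n^{-1/10}$ |

For the third row, the differences in (2.1) can be taken to be $0.3,-0.1,0.2,-0.1,0.3$.

In practice, the proportions are estimated from the treatment arm. For each fixed $w$, this does not affect the attainable rate.

**Corollary 4.1.** *Let $\sigma$ be known, and let $\widehat w$ be a random probability vector with $\mathbb E\|\widehat w-w\|_1\lesssim n^{-1/2}$. Choose $\widehat\theta\in[-1,1]^k$ so that the first $2k-1$ moments of $\sum_i\widehat w_iN(\widehat\theta_i,\sigma^2)$ are closest, in maximum norm, to the sample moments. Then*

$$\sup_\theta\mathbb E\,W_1\Big(\sum_i\widehat w_i\delta_{\widehat\theta_i},\,G_\theta\Big)\lesssim n^{-1/(2r(w))}.$$

## 5 Discussion

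Known proportions reduce the number of free location and weight parameters from $2k-1$ to $k$, but this seldom improves the worst-case rate. With known variance, an improvement requires an exact tie for the smallest weight. With unknown variance, the improvement seen for two unequal components is absent for most weight vectors once $k$ is large.

Two questions remain open. The first is to describe $\mathcal S_k$ exactly for a given $k\ge3$; our proof gives no usable bound on how large $k$ must be for $\mathcal S_k$ to fill most of the simplex. The second is to find the rate for unknown $\sigma$ outside $\mathcal S_k$. Our proofs show only that it lies between $n^{-1/(2r(w))}$ and $n^{-1/(4k)}$.

---

# Supplementary Materials

## A Proofs

Appendices A.1 and A.2 use Theorem 3.1(a). Its proof in Appendix A.3 is independent of them.

### A.1 PROOF OF THEOREM 2.1

#### A.1.1 Upper bound

**Lemma A.1.** *Let $G,G'$ be probability measures with finite moments and $W_1(G,G')\le b$. Suppose that $H=F_G-F_{G'}$ has at most $s-1$ sign changes, all located in $[-1,1]$. Then*

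$$W_1(G,G')^s\le C(s,b)\max_{j\le s}|m_j(G)-m_j(G')|.$$

*Proof.* Choose a monic polynomial $q$ of degree at most $s-1$, with all zeros in $[-1,1]$, such that $qH$ has one sign. Integration by parts gives

$$\int|qH|=\Big|\int qH\Big|\le C\max_{j\le s}|m_j(G)-m_j(G')|.$$

Put $\omega=\int|H|$. The points within $\omega/(4s)$ of a zero of $q$ have total measure at most $\omega/2$, and $|H|\le1$. Hence $\int|qH|\ge(\omega/2)(\omega/4s)^{\deg q}\ge c(s,b)\,\omega^s$. ∎

Let $p_\theta$ be the density in (1.1), and put $M(\theta,\theta')=\max_{j\le2k-1}|m_j(G_\theta)-m_j(G_{\theta'})|$. Every value of $F_{G_\theta}-F_{G_{\theta'}}$ has the form $w(A)-w(A')$, where $A$ and $A'$ grow from left to right. So there are at most $r-1$ sign changes. Since $r\le2k-1$, Lemma A.1 gives

$$W_1(G_\theta,G_{\theta'})^r\le CM(\theta,\theta'). \tag{A.1}$$

**Step 1 – Moments and densities.** Each $m_j(G)$ is the mean of a scaled Hermite polynomial under $G*N(0,\sigma^2)$. By Cauchy–Schwarz, for any two mixing measures on $[-1,1]$, the differences of the first $2k-1$ moments are at most $C$ times the Hellinger distance between the mixtures. In particular, $M(\theta,\theta')\le Ch(p_\theta,p_{\theta'})$.

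Conversely, let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. Interpolate $x\mapsto\phi_\sigma(y-x)$ at the at most $2k$ atoms of $G_\theta$ and $G_{\theta'}$. Newton's formula bounds the coefficients of the interpolant by derivatives of order less than $2k$, so

$$|p_\theta(y)-p_{\theta'}(y)|\le CM(\theta,\theta')\,(1+|y|)^{2k}\max_{|x|\le1}\phi_\sigma(y-x).$$

Let $\theta_0$ be the true parameter and $\bar p_\theta=(p_\theta+p_{\theta_0})/2$. Since $\bar p_\theta(y)\ge\min_{|x|\le1}\phi_\sigma(y-x)$, we obtain $|\bar p_\theta^{1/2}-\bar p_{\theta'}^{1/2}|\le M(\theta,\theta')\,\Gamma$ for a fixed function $\Gamma\in L^2(\mathbb R)$.

**Step 2 – The MLE.** If $h(\bar p_\theta,p_{\theta_0})\le\delta$, the moment vector of $G_\theta$ lies in a cube of side $C\delta$ in $\mathbb R^{2k-1}$. The corresponding functions $\bar p_\theta^{1/2}$ therefore have $L^2$ bracketing entropy at most $C\log(C\delta/u)$ at scale $u\le\delta$. The integral of its square root over $(0,\delta)$ is at most $C\delta$.

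Under such a linear bound on the local entropy integral, Theorem 7.4 of van de Geer (2000) gives

$$\mathbb P\{h(p_{\widehat\theta^{\rm mle}},p_{\theta_0})>\delta\}\le c\,e^{-n\delta^2/c^2}\qquad\text{for all }\delta\ge C'n^{-1/2}.$$

Thus $\mathbb E\,M(\widehat\theta^{\rm mle},\theta_0)\lesssim n^{-1/2}$, uniformly in $\theta_0$. The upper bound follows from (A.1) and Jensen's inequality.

Finally, suppose that the subset sums of $w$ differ pairwise by at least $g>0$. Then $|F_{G_\theta}-F_{G_{\theta'}}|\ge g$ between $\theta_i$ and $\theta_i'$. Hence $g\|\theta-\theta'\|_\infty\le W_1(G_\theta,G_{\theta'})\le\|\theta-\theta'\|_\infty$, and the two losses are equivalent.

#### A.1.2 Lower bound

**Lemma A.2.** *Let $G\ne G'$ have weights $w$, and let $t\ge0$. Suppose that $G*N(0,t)$ and $G'$ share their first $s-1\ge1$ moments. If $t=0$, the minimax $W_1$ risk with known variance is $\gtrsim n^{-1/(2s)}$. If $t>0$, the same bound holds with unknown variance, and the minimax risk for $\sigma^2$ is $\gtrsim n^{-1/s}$.*

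*Proof.* Let $U\sim G*N(0,t)$ and $V\sim G'$, translated to have mean zero. When the variance is unknown, take $\sigma=\sigma_-$. For small $\lambda>0$, the laws $P$ of $\lambda U+\sigma Z$ and $P'$ of $\lambda V+\sigma Z$ both belong to the model.

By Jensen's inequality, the density of $P'$ is at least $e^{-\lambda^2\mathbb EV^2/(2\sigma^2)}\phi_\sigma$. Expanding in Hermite polynomials, and using $|\mathbb EU^j|+|\mathbb EV^j|\le C^j\sqrt{j!}$, we get

$$\chi^2(P\|P')\le C\sum_{j\ge s}(\lambda/\sigma)^{2j}\,\frac{(\mathbb EU^j-\mathbb EV^j)^2}{j!}\le C\lambda^{2s}.$$

Take $\lambda=cn^{-1/(2s)}$ with $c$ small. The $n$-fold products then have total variation distance bounded away from one. The mixing measures are $\lambda W_1(G,G')$ apart, and the variances are $\lambda^2t$ apart. Le Cam's two-point bound finishes the proof. ∎

The next lemma drives both of our constructions.

**Lemma A.3.** *Let $m,e\ge1$ be integers and $N=m+e-1$. Given $d\in(0,\infty)^m$, put $d_0=0$ and $c_i=(-1)^{i-1}(d_{i-1}+d_i)$. There are unique points $x_1<\dots<x_m<0$ such that*

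$$W(z)=(-1)^Nz^e\prod_{i=1}^m(z-x_i)\qquad\text{satisfies}\qquad 1/W'(x_i)=c_i\quad(i\le m).$$

*These points depend continuously on $d$.*

*Proof.* For any $x_1<\dots<x_m<x_{m+1}=0$, define $d_j(x)=(-1)^{j-1}\sum_{i\le j}1/W'(x_i)$. We show that $x\mapsto d(x)$ is a diffeomorphism onto $(0,\infty)^m$.

**Step 1 – Positivity and properness.** Let $T\in\mathcal P_N$ equal $1$ at $x_1,\dots,x_j$, vanish at $x_{j+1},\dots,x_m$, and vanish to order $e$ at $0$. Let $a$ be its coefficient of $z^N$. Summing the residues of $T/W$ gives $(-1)^{j-1}d_j(x)=(-1)^Na$.

By Rolle's theorem, $T'$ has a zero in each gap other than $(x_j,x_{j+1})$. It also has $e-1$ zeros at $0$. These points $\zeta_1,\dots,\zeta_{N-1}$ are all of its zeros, and $N-j$ of them lie to the right of the $j$th gap. Since $T$ drops by one across that gap,

$$\frac1{d_j(x)}=N\int_{x_j}^{x_{j+1}}\prod_l|z-\zeta_l|\,dz>0.$$

With $g_j=x_{j+1}-x_j$, the integral lies between $(g_j/2)(g_j/4)^{N-1}$ and $g_j|x_1|^{N-1}$. Suppose that $d(x)$ stays in a compact subset of $(0,\infty)^m$. The first estimate bounds all gaps from above, and the second then bounds them from below. So the map is proper.

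**Step 2 – Nonsingularity.** Suppose that the derivative of $d$ vanishes in a direction $\dot x$. The derivative of $1/W$ in that direction is

$$\frac1{W(z)}\sum_i\frac{\dot x_i}{z-x_i}=O(z^{-N-2}).$$

Its residues at the $x_i$ vanish, and hence so does its residue at $0$. It therefore has a rational primitive that is $O(z^{-N-1})$ at infinity and has at most $m+e-1=N$ poles, counted with multiplicity. Such a function is zero, so $\dot x=0$.

A proper local diffeomorphism between connected manifolds is a covering map. Since $(0,\infty)^m$ is simply connected, the map is a diffeomorphism. ∎

Now take chains satisfying (2.1) with $r=r(w)$. Apply Lemma A.3 with $m=r$, $e=1$ and $d_j=|w(A_j)-w(A'_j)|$. Set $A_0=A_0'=\emptyset$, $A_{r+1}=A_{r+1}'=[k]$ and $x_{r+1}=0$. Put $\theta_i=x_j$ for $i\in A_j\setminus A_{j-1}$, and define $\theta'$ from the second chain in the same way.

The mass of $G_\theta-G_{\theta'}$ at each $x_j$ is then the residue of $1/W$ there. Hence

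$$\int f\,d(G_\theta-G_{\theta'})=\sum\operatorname{Res}\frac fW. \tag{A.2}$$

As $\deg W=r+1$, this vanishes for $f\in\mathcal P_{r-1}$ and is nonzero for $f=z^r$. Lemma A.2 with $t=0$ and $s=r$ completes the proof of Theorem 2.1. ∎

### A.2 PROOF OF THEOREM 2.2

Condition (2.2) is unaffected by relabelling the weights or multiplying them by a common factor. In parts (b) and (c) we therefore use unnormalized weights.

#### A.2.1 Part (a)

For the upper bounds, which are due to Wu and Yang (2020), we include a short proof. Choose the parameters whose first $2k$ mixture moments are closest to the sample moments. The fitted and true moments then differ by at most $M$, where $\mathbb EM\lesssim n^{-1/2}$.

Label the two parameter values $(G,\sigma)$ and $(G',\sigma')$ so that $t=\sigma^2-\sigma'^2\ge0$. Removing the common Gaussian factor shows that $\widetilde G=G*N(0,t)$ and $G'$ have their first $2k$ moments within $CM$.

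Every monic polynomial $q$ of degree $k$ satisfies $\int q^2d\widetilde G\ge k!\,t^k$. Taking $q$ to vanish at the atoms of $G'$ gives $t^k\le CM$.

The difference $F_{\widetilde G}-F_{G'}$ changes sign at most once at each atom of $G'$, at most once between consecutive atoms, and nowhere else. Lemma A.1 gives $W_1(\widetilde G,G')^{2k}\le CM$. Since $W_1(G,\widetilde G)\le\sqrt t$, both upper bounds follow, for every $w$.

The lower bounds are Lemma A.2 with $s=2k$. Here $G_\theta\ne G_{\theta'}$ because their variances differ by $t$.

#### A.2.2 Part (b)

For $k=2$, the third cumulant is $w_1w_2(w_1-w_2)(\theta_2-\theta_1)^3$. If $w_1\ne w_2$, it determines $\theta_2-\theta_1$, and the variance then forces $t=0$. If $w_1=w_2$, any two centered mixtures with the same total variance share three moments.

For $k\ge3$, let $\Phi(\theta,\theta',t,w)\in\mathbb R^{2k-1}$ list the differences between the two sides of (2.2). The claim follows from the next lemma and the implicit function theorem.

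**Lemma A.4.** *For every $k\ge3$, the map $\Phi$ has a zero with $t>0$ and positive weights at which its derivative in $(\theta,\theta')$ has rank $2k-1$.*

*Proof.* Fix $0<w_1<\dots<w_{k-1}$. By Theorem 3.1(a), their crossing number is $N=2k-3\ge3$. For $a,b\in\mathbb R^{k-1}$, put $\mu_l(a,b)=\sum_iw_i(a_i^l-b_i^l)$.

By (A.2), there is a pair $(a,b)$ with $\mu_1=\dots=\mu_{N-1}=0$ and $\mu_N=\mu^*\ne0$. Its $2k-2$ coordinates are distinct, since they occupy $N+1=2k-2$ nodes. Because $N$ is odd, we may reflect the pair so that $\mu^*<0$. By the Vandermonde determinant, nearby pairs $(a,b)$ can be chosen as a smooth function of prescribed small values of $\mu_1,\dots,\mu_{N-1}$.

**Step 1 – Rescaling.** Introduce a small parameter $\lambda$ and unknowns $u=(\xi_1,\dots,\xi_{N-1},\tau,\alpha,y)\in\mathbb R^{2k-1}$. Take $(a,b)$ with $\mu_l=\lambda^{N-l}\xi_l$ for $l<N$, and set

$$t=\lambda^N\tau,\qquad w_k=w_{k-1}+\lambda^N\alpha,$$

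$$\theta=(\lambda a_1,\dots,\lambda a_{k-1},\,1),\qquad\theta'=(\lambda b_1,\dots,\lambda b_{k-2},\,1+\lambda^Ny,\,\lambda b_{k-1}).$$

For $f\in\mathcal P_{2k-1}$, the quantity $\lambda^{-N}\{\int e^{t\partial^2/2}f\,dG_\theta-\int f\,dG_{\theta'}\}$ extends smoothly to $\lambda=0$. Its value there is

$$\mu^*\frac{f^{(N)}(0)}{N!}+\sum_{l<N}\xi_l\frac{f^{(l)}(0)}{l!}+\frac\tau2\Big\{f''(0)\sum_{i<k}w_i+w_{k-1}f''(1)\Big\}+\alpha\{f(1)-f(0)\}-w_{k-1}y\,f'(1).$$

**Step 2 – Solving at $\lambda=0$.** The $2k$ values $f(0),\dots,f^{(N-1)}(0),f(1),f'(1),f''(1)$ are coordinates on $\mathcal P_{2k-1}$. So the part of the last display that is linear in $u$ maps $\mathbb R^{2k-1}$ bijectively onto the functionals that vanish on constants.

There is thus a unique $u$ for which the display vanishes on $\mathcal P_{2k-1}$. It is found by matching coefficients with the identity

$$-\mu^*\sum\operatorname{Res}\frac{f(z)}{z^{N+1}(z-1)^3}=0,\qquad f\in\mathcal P_{2k-1}.$$

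The coefficients of $f''(1)$ and $f(1)$ in this identity are positive, so $\tau>0$ and $\alpha>0$.

**Step 3 – Rank.** The implicit function theorem gives a smooth curve $u(\lambda)$ of zeros of $\Phi$. For small $\lambda>0$, we have $t>0$ and $dw_k/d\lambda>0$, and the derivative of $\Phi$ in $u$ is invertible. Hence the derivative of $\Phi$ in $(\theta,\theta',t,w_k)$ has full rank.

Differentiating along the curve expresses the $w_k$ column through the other columns. The dilation $(\theta,\theta',t)\mapsto(s\theta,s\theta',s^2t)$ preserves $\Phi=0$, so it expresses the $t$ column through the $(\theta,\theta')$ columns. Those columns therefore have full rank. ∎

#### A.2.3 Part (c)

**A three-component block.** For weights $\omega\in(0,\infty)^3$ and $a,b\in\mathbb R^3$, define $\Delta_l=\Delta_l(\omega,a,b)$ by

$$\sum_{l\ge1}\Delta_ls^l=\sum_{j=1}^3\omega_j\big(e^{s^2+a_js}-e^{-s^2+b_js}\big).$$

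Take the zero from Lemma A.4 with $k=3$, dilated so that $t=4$. Factoring out $e^{-s^2}$ shows that $(\Delta_1,\dots,\Delta_5)$ is a fixed invertible linear image of $\Phi(a,b,4,\omega)$. At the zero,

$$6!\,\Delta_6=\int\prod_j(x-b_j)^2\,d\{G_a*N(0,4)\}>0.$$

The implicit function theorem therefore provides a compact box $\mathcal O\subset(0,\infty)^3$ with nonempty interior, constants $\rho,\kappa>0$, and a continuous map $(\omega,\xi)\mapsto(a,b)$ on $\mathcal O\times[-\rho,\rho]^5$ such that

$$(\Delta_1,\dots,\Delta_5)=\xi,\qquad\kappa\le\Delta_6\le2\kappa,\qquad\sup_l|\Delta_l|\le C. \tag{A.3}$$

The last bound is Cauchy's estimate on $|s|=1$. None of these objects depends on $k$.

**Admissible weights.** Put $m=k-3$ and $\eta=e^{-\sqrt k}$. Call $w\in(0,\infty)^k$ *admissible* if, after relabelling, $\omega=(w_{m+1},w_{m+2},w_{m+3})$ lies in $\mathcal O$ and the numbers

$$u_j=\sqrt{w_j},\qquad d_0^*=0,\qquad d_j^*=u_j-d_{j-1}^*\qquad(1\le j\le m)$$

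satisfy

$$u_j\le k,\qquad d_j^*\ge k^{-3}\quad(1\le j<m),\qquad\eta\le d_m^*\le2\eta. \tag{A.4}$$

A vector of independent standard exponentials, once normalized, is uniform on $\mathcal W_k$. Part (c) thus follows from the next two results.

**Lemma A.5.** *A vector of $k$ independent standard exponentials is admissible with probability tending to one.*

**Proposition A.6.** *For all sufficiently large $k$, every admissible vector belongs to $\mathcal S_k$ after normalization.*

*Proof of Lemma A.5.*

**Step 1 – Typical events.** The square roots of the weights have density $2ue^{-u^2}$. Write this as a mixture of the uniform density on $[3,3.5]$, with a small probability $p$, and a density that is positive on $(0,\infty)$. With probability tending to one, at least $2J$ variables come from the uniform part, where $J=\lfloor pk/4\rfloor$. Reserve the first $2J$ of them. Given the mixture labels, they are independent of the unreserved variables.

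With probability tending to one, the following also hold.

1. All variables lie in $[k^{-3},k]$, and any two differ by at least $k^{-3}$.
2. Some three unreserved variables have squares forming a point of $\mathcal O$. Remove them, by a rule that uses only unreserved variables.
3. The smallest remaining unreserved variable is below $2$, and consecutive order statistics of these variables differ by at most $1/2$.

The first statement is a union bound, and the second holds because $\mathcal O$ has positive probability. For the third, the maximum is at most $\sqrt{\log k}+1/8$ with probability tending to one. Each interval $[j/8,(j+1)/8]$ with $j/8\le\sqrt{\log k}-1/8$ has expected unreserved count at least $c\exp(\sqrt{\log k}/4)$. With probability tending to one, all of these intervals therefore contain at least four unreserved variables.

**Step 2 – Small weights first.** List the unreserved variables below $2$ in increasing order. Append the next unreserved variable if this is needed to leave an even number. By induction, $k^{-3}\le d_j^*\le u_j$ along this list.

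Let $T\ge2$ be the smallest variable not yet listed. The current value $d$ of the recursion lies in $[k^{-3},T-k^{-3}]$ and is at most $2.5$.

**Step 3 – Orienting pairs.** Pair the remaining unreserved variables consecutively by size, and pair the reserved ones by index. Listing a pair as $(u,u')$ moves the recursion from $d$ to $u-d$ and then to $d+(u'-u)$. Each increment $u'-u$ has absolute value in $[k^{-3},1/2]$, and we may choose its sign.

Choose the signs for the unreserved pairs so that their increments sum to at most $1/2$ in absolute value. Let $X_1,\dots,X_J$ be the differences in the reserved pairs. To end in $[\eta,2\eta]$, we need signs $\epsilon_j$ with $\sum_j\epsilon_jX_j\in[z,z+\eta]$. Here $|z|\le4$, and $z$ is independent of the $X_j$.

Let $Z^*$ count the successful sign vectors. The $X_j$ are i.i.d. and symmetric, with a bounded density and variance $v$. Let $f_j$ be the density of $X_1+\dots+X_j$. The local limit theorem for bounded densities says that $\sqrt{2\pi vj}\,f_j(x)-e^{-x^2/(2vj)}\to0$ uniformly in $x$. Thus

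$$\mathbb EZ^*=(1+o(1))\,2^J\pi_0\to\infty,\qquad\pi_0=\eta/\sqrt{2\pi vJ}.$$

Consider two sign vectors that agree in $j$ places, with $0<j<J$. The sums over the agreeing and disagreeing places are independent. So both vectors succeed with probability at most $\tfrac12\eta^2\|f_j\|_\infty\|f_{J-j}\|_\infty$.

- If $|j-J/2|\le J^{2/3}$, this bound is $(1+o(1))\pi_0^2$.
- For the other $j$ it is $O(J\pi_0^2)$, and such pairs form a fraction at most $2e^{-2J^{1/3}}$ of all pairs.
- The cases $j=0$ and $j=J$ contribute at most $2\,\mathbb EZ^*$ to $\mathbb E(Z^*)^2$.

Hence $\mathbb E(Z^*)^2=(1+o(1))(\mathbb EZ^*)^2$, and $Z^*>0$ with probability tending to one.

**Step 4 – Ordering pairs.** While increments of both signs remain, use a negative one if $d\ge1$ and a positive one otherwise. This keeps $d$ in $[k^{-3},T-k^{-3}]$.

When only one sign remains, it is negative, because the final value is below $k^{-3}$. The recursion then decreases to its final value, and it is at least $k^{-3}$ before the last pair. Every intermediate value $u-d$ is at least $T-d\ge k^{-3}$. This proves (A.4). ∎

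*Proof of Proposition A.6.* We solve (2.2) by Brouwer's theorem. Consider the box of parameters

$$d_j\in[d_j^*/2,\,2d_j^*],\quad y_j\in[-1,1]\quad(j\le m),\qquad\xi\in[-\rho,\rho]^5,\qquad\lambda\in\Big[\frac1{240\kappa},\frac1{30\kappa}\Big].$$

Throughout, $K$ denotes a quantity bounded by a fixed power of $k$, uniformly over the box and over admissible weights. The power may change from line to line. For every $c>0$, we have $K\eta^c\to0$.

**Step 1 – The nodes.** Apply Lemma A.3 with $e=3$. Replacing $W(z)$ by $W(\alpha z+\beta)/\alpha$ preserves the residues of $1/W$. We may therefore assume that $W$ has simple zeros $0=x_1<\dots<x_m=1$ and a triple zero at $L=1+\ell>1$. Then $\deg W=k$, and $1/W'(x_i)=c_i$ with $u_i/2\le|c_i|\le2u_i$. In particular, $1/K\le|c_i|\le K$.

Define $Q$ and $\gamma>0$ by

$$Q(z)=\prod_{i}\Big(\frac{z-x_i}{L-x_i}\Big)^2,\qquad W(z)^2=\gamma^{-2}(z-L)^6Q(z).$$

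We claim that

$$x_{j+1}-x_j\ge1/K,\qquad1/K\le\ell\le1,\qquad\eta/K\le\gamma\le K\eta. \tag{A.5}$$

Let $x\in(x_j,x_{j+1})$ with $j<m$. By the residue theorem, $d_j=\big|\frac1{2\pi}\int_{\mathbb R}dy/W(x+iy)\big|$. All zeros of $W$ are real, and at least two are within distance one of $x$. So $|W(x+iy)|\ge|W(x)|(1+y^2)$, which gives $|W(x)|\le1/(2d_j)\le k^3$.

Thus $|W|\le k^3$ on $[0,1]$. Markov's inequality for polynomials gives $|W''|\le4k^7$ there. Since $W'$ vanishes in each gap and $|W'(x_j)|\ge1/K$, the first claim follows.

Next, $d_m$ is the absolute value of the residue of $1/W$ at $L$. Expanding at $L$, and comparing $\gamma$ with $c_m$, gives

$$d_m=\gamma\sum_{i\le j}\frac1{(L-x_i)(L-x_j)}\in\Big[\frac\gamma{\ell^2},\frac{m^2\gamma}{\ell^2}\Big],\qquad\frac\gamma{\ell^2}=|c_m|\prod_{i<m}\frac{1-x_i}{1-x_i+\ell}.$$

If $\ell>1$, then $d_m\le K2^{-m}$. If $\ell\le(1-x_{m-1})/k$, then $d_m\ge|c_m|/3\ge1/K$. For large $k$, both contradict $\eta/2\le d_m\le4\eta$. This proves the second claim, and the third follows from the same display.

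**Step 2 – The two measures.** Put

$$\varepsilon=(\lambda\gamma^2)^{1/4},\qquad v_i=y_i-\frac{W''(x_i)}{W'(x_i)}.$$

By (A.5), $\eta/K\le\varepsilon^2\le K\eta$. Also $|v_i|\le K$, since $W''(x_i)/W'(x_i)$ is twice the sum of $1/(x_i-\zeta)$ over the other zeros $\zeta$ of $W$. With $(a,b)$ as in (A.3), define

$$\theta_i=x_i+\varepsilon^2v_i,\quad\theta_i'=x_i-\varepsilon^2v_i\quad(i\le m),\qquad\theta_{m+j}=L+\varepsilon a_j,\quad\theta'_{m+j}=L+\varepsilon b_j\quad(j\le3).$$

For $g=f'\in\mathcal P_{2k-1}$, let

$$\Lambda(g)=\frac1{2\varepsilon^2}\Big\{\int e^{\varepsilon^2\partial^2}f\,dG_\theta-\int e^{-\varepsilon^2\partial^2}f\,dG_{\theta'}\Big\},\qquad\Lambda_0(g)=\sum\operatorname{Res}\frac g{W^2}.$$

Since $\deg W^2=2k$, the functional $\Lambda_0$ vanishes on $\mathcal P_{2k-2}$. If $\Lambda=\Lambda_0$, the braces therefore vanish for all $f\in\mathcal P_{2k-1}$. Replacing $f$ by $e^{\varepsilon^2\partial^2}f$ then yields (2.2) with $t=4\varepsilon^2$. So it suffices to find a point of the box at which $\Lambda=\Lambda_0$.

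Component $i\le m$ contributes $2w_i\sinh\{\varepsilon^2(\partial^2+v_i\partial)\}f(x_i)$ to the braces. The last three components together contribute $\sum_l\varepsilon^l\Delta_lf^{(l)}(L)$. Hence

$$\Lambda(g)=\sum_{i\le m}w_i\{g'(x_i)+v_ig(x_i)\}+\frac12\sum_{l=1}^6\varepsilon^{l-2}\Delta_l\,g^{(l-1)}(L)+E(g),$$

where $E=E_1+E_2$ and

$$E_1(g)=\sum_{i\le m}w_i\sum_{j\ge1}\frac{\varepsilon^{4j}}{(2j+1)!}\,\partial^{2j}(\partial+v_i)^{2j+1}g(x_i),\qquad E_2(g)=\frac12\sum_{l=7}^{2k}\varepsilon^{l-2}\Delta_l\,g^{(l-1)}(L).$$

**Step 3 – The fixed-point map.** For $1\le l\le6$, let $g_l$ be $Q$ times the degree-five Taylor polynomial of $(z-L)^{l-1}/Q$ at $L$. Then $g_l$ has a double zero at each $x_i$, and $g_l=(z-L)^{l-1}+O((z-L)^6)$. Moreover, $\Lambda_0(g_l)=\gamma^2\beta_l$, where $\beta_l$ is the coefficient of $(z-L)^{6-l}$ in $1/Q$. In particular, $\beta_6=1$.

The polynomials $W^2/(z-x_i)$, $W^2/(z-x_i)^2$ and $g_l$ form a basis of $\mathcal P_{2k-1}$, since their Hermite data at the zeros of $W^2$ are triangular. Write

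$$e_i=E\Big(\frac{W^2}{z-x_i}\Big),\qquad e_i'=E\Big(\frac{W^2}{(z-x_i)^2}\Big).$$

On this basis, the identity $\Lambda=\Lambda_0$ reads

$$\frac{w_i}{c_i^2}+e_i=1,\qquad\frac{w_iy_i}{c_i^2}+e_i'=0,\qquad\frac{(l-1)!}2\,\varepsilon^{l-2}\Delta_l+E(g_l)=\gamma^2\beta_l. \tag{A.6}$$

Define a map $\Psi$ on the box by

$$d_j\mapsto d_j^*+(-1)^{j-1}\sum_{i\le j}c_i\big(1-\sqrt{1-e_i}\big),\qquad y_i\mapsto-\frac{c_i^2e_i'}{w_i},$$

$$\xi_l\mapsto\frac{2\varepsilon^{2-l}\{\gamma^2\beta_l-E(g_l)\}}{(l-1)!}\quad(l\le5),\qquad\lambda\mapsto\frac{1-E(g_6)/\gamma^2}{60\,\Delta_6}.$$

At a fixed point, differencing the equations for the $d_j$ gives $(-1)^{i-1}u_i=c_i\sqrt{1-e_i}$. Squaring yields the first equation of (A.6). The other equations follow directly from (A.3) and $\varepsilon^4=\lambda\gamma^2$. It remains to show that $\Psi$ is well defined and maps the box into itself.

**Step 4 – Remainder bounds.** Let $\delta\ge1/K$ be the smallest gap among $x_1,\dots,x_m,L$, divided by $20k$. Comparing the linear factors of $W$ and $Q$ with their values at the centers gives

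$$|W(z)|\le2\delta/|c_i|\ \text{ for }|z-x_i|\le\delta,\qquad\tfrac12\le|Q(z)|\le2\ \text{ for }|z-L|\le2\delta.$$

Let $\|g\|_x$ be the maximum of $|g|$ on the circles $|z-x_i|=\delta$, and let $\|g\|_L$ be its maximum on $|z-L|=\delta$. By Cauchy's estimate, a derivative of order $p\le2k$ at a center is at most $(2k/\delta)^p$ times the corresponding maximum. Since $K\varepsilon\to0$, summing geometric series gives

$$|E_1(g)|\le K\varepsilon^4\|g\|_x,\qquad|E_2(g)|\le K\varepsilon^5\|g\|_L. \tag{A.7}$$

The second bound holds for any $g$ analytic on $|z-L|\le\delta$.

For $g=W^2/(z-x_i)^p$ with $p=1,2$, we have $\|g\|_x\le K$ and $\|g\|_L\le K\gamma^{-2}\le K\varepsilon^{-4}$. Therefore

$$|E_1(g)|\le K\varepsilon^4,\qquad|e_i|+|e_i'|\le K\varepsilon.$$

The Taylor coefficients of $1/Q$ at $L$ up to order five are at most $K$. On the circles around the $x_i$, we have $|Q|=\gamma^2|W|^2/|z-L|^6\le K\varepsilon^4$. Hence $\|g_l\|_x\le K\varepsilon^4$ and $\|g_l\|_L\le K$, which gives

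$$|E(g_l)|\le K\varepsilon^5,\qquad|\beta_l|\le K.$$

It follows that $\Psi$ is well defined and continuous for large $k$. The new values of $y_i$ and $\xi_l$ are $O(K\varepsilon)$. The new value of $\lambda$ is $(1+O(K\varepsilon))/(60\Delta_6)$. For $j<m$, the new value of $d_j$ is $d_j^*+O(K\varepsilon)$. All of these lie in the box.

**Step 5 – The last coordinate.** Since $d_m^*\asymp\eta$ is much smaller than $\varepsilon$, the coordinate $d_m$ needs a cancellation. For complex $x$ with $|x-L|\ge2\delta$, let

$$\varphi(x)=E_2\Big(z\mapsto\frac{W(z)^2}{z-x}\Big),\qquad\psi(x)=1-\sqrt{1-\varphi(x)}.$$

By (A.7), both functions are analytic and bounded by $K\varepsilon$ on this region. Also $e_i=\varphi(x_i)+O(K\varepsilon^4)$, so

$$\sum_{i\le m}c_i\big(1-\sqrt{1-e_i}\big)=\sum_{i\le m}c_i\psi(x_i)+O(K\varepsilon^4).$$

The sum on the right is the sum of the residues of $\psi/W$ outside the circle $|z-L|=2\delta$. On that circle, $|1/W|\le K\gamma\le K\varepsilon^2$. Hence

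$$\Big|\sum_{i\le m}c_i\psi(x_i)\Big|=\Big|\frac1{2\pi}\oint_{|z-L|=2\delta}\frac{\psi(z)}{W(z)}\,dz\Big|\le K\varepsilon^3.$$

The new value of $d_m$ is thus $d_m^*+O(K\eta^{3/2})=d_m^*(1+o(1))$, which lies in the box. Brouwer's theorem now gives a fixed point. This proves Proposition A.6 and completes the proof of Theorem 2.2. ∎

### A.3 PROOF OF THEOREM 3.1

A *walk* is an ordering of the $2k$ steps $\pm w_1,\dots,\pm w_k$. Any two chains can be refined to a walk, and every walk defines two chains. So $r(w)-1$ is the largest number of sign changes in the partial sums of a walk, with zeros ignored.

**(a)** At most $2k-1$ partial sums are nonzero, which gives the upper bound.

For the lower bound, let $w_1$ be a smallest weight. Begin with $+w_1$, take $-w_i,+w_i$ for each larger weight, and then take $-w_1$. This produces $2(k-s)$ sign changes and returns to zero. Each of the other $s-1$ smallest weights adds an excursion from zero with the opposite sign to the previous one. The total is $2k-s-1$.

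**(b)** Rescale so that the weights are integers and the smallest is one. Give each unit step cost $1/2$ and each other step cost $1$, for a total of $2k-s$.

Passing from one nonzero partial sum to the next, of opposite sign, takes either one step of size at least two or at least two steps. It therefore costs at least one. The first and last steps take part in no such passage, and together they cost at least one. So there are at most $2k-s-1$ sign changes.

**(c)** We have $r(w)=2k-1$ exactly when some walk has $2k-1$ nonzero partial sums that alternate in sign. Such a walk is a certificate, so the problem is in NP.

We reduce from Subset Sum, which asks whether some subset of the positive integers $b_1,\dots,b_p$ has sum $T$. Put $V=T+\sum_ib_i$ and

$$a_i=b_i+5^iV,\qquad a_{p+i}=5^iV\quad(1\le i\le p),\qquad a_0=T+V\sum_{i=1}^p5^i.$$

Suppose that $a_0=\sum_{i\ge1}\epsilon_ia_i$ with $\epsilon_i\in\{-1,0,1\}$. Comparing powers of five from the top down forces $\epsilon_i+\epsilon_{p+i}=1$ for every $i\le p$. Thus such a representation exists exactly when the instance is solvable. It then has $p$ coefficients equal to one and the rest equal to zero.

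Let $N=100\sum_{i\ge0}a_i$. Take the following unnormalized weights:

- two light weights equal to $2$;
- the weights $N+10a_i$ for $1\le i\le2p$;
- one special weight $N+10a_0+1$, which is the only odd weight;
- $p-1$ weights equal to $N$.

Suppose that an alternating walk exists. Some light step is neither first nor last. It reverses the sign of an integer, so a partial sum equals $\pm1$. This partial sum has the form

$$jN+10\sum_{i\ge0}\epsilon_ia_i+\epsilon_0+2u,\qquad j\in\mathbb Z,\quad\epsilon_i\in\{-1,0,1\},\quad|u|\le2.$$

Parity forces $\epsilon_0=\pm1$, and the size of $N$ forces $j=0$. Then $\sum_{i\ge0}\epsilon_ia_i=0$, so the instance is solvable.

Conversely, suppose that it is solvable. Let $X$ consist of the $p$ weights selected by the representation of $a_0$. Let $X'$ consist of the special weight and the copies of $N$. Then $|X|=|X'|$ and $w(X)-w(X')=-1$.

Pair the up-steps from $X$ with the down-steps from $X'$ to form a first group. Pair the remaining heavy up-steps and down-steps to form a second group. The two groups have net increments $-1$ and $+1$. Within each group, list the pairs with positive increments first, and take the down-step of each pair before its up-step. Now form the walk

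$$+2,\quad\text{first group},\quad-2,\quad+2,\quad\text{second group},\quad-2.$$

After each heavy pair, the partial sum lies in $[1,N)$, so the next heavy down-step makes it negative. The two middle light steps take it from $1$ to $-1$ and back to $1$. Hence the walk alternates, and $r(w)=2k-1$. ∎

### A.4 PROOF OF COROLLARY 4.1

The true $\theta$ is a candidate in the minimization. So the first $2k-1$ moments of the fitted mixture differ from the true ones by at most a constant times the sampling error of these moments plus $\|\widehat w-w\|_1$. This has expectation $\lesssim n^{-1/2}$.

Replacing $\widehat w$ by $w$ in the fit changes its moments, and moves its mixing measure in $W_1$, by at most $C\|\widehat w-w\|_1$. Thus $\mathbb E\,M(\widehat\theta,\theta)\lesssim n^{-1/2}$. The result follows from (A.1), Jensen's inequality and the triangle inequality. ∎
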